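# An $\tilde{\mathcal O}(T^{-3})$ Rate for Composite Objectives with an Unknown Normalised Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the minimisation of a convex composite objective over a subset of an $\ell_1$ ball in $\mathbb R^d$, where the loss is accessible only through exact values and gradients. For losses that are smooth in the $\ell_1$ norm, accelerated exponentiated updates attain the error $\mathcal O(\ln d/T^2)$ after $T$ oracle calls. We show that $\mathcal O(\ln^2 d\,\ln T/T^3)$ is attainable whenever the curvature of the loss is dominated by one *unknown* matrix with bounded diagonal. This covers every $\ell_1$-smooth convex quadratic, as well as logistic regression with normalised, arbitrarily correlated features. The algorithm needs no smoothness parameter. It also handles Hölder-smooth and non-smooth losses of the same structure, and it has an analogue for the nuclear ball under a matrix normalisation. For quadratic losses and $\ln d\le T\le d^{1/4}$, we prove that the minimax error of deterministic algorithms is $\Theta(\ln^2 d/T^3)$.

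## 1 Introduction

Sparse models are commonly fitted by solving a problem such as
$$
\min_{x\in\mathcal K}\ \frac1s\sum_{i=1}^s\phi_i(\langle \xi_i,x\rangle)+\lambda_1\|x\|_1+\frac{\lambda_2}2\|x\|_2^2, \tag{1}
$$
where the $\phi_i$ are convex, the features are normalised, and $\mathcal K\subseteq\mathbb R^d$ lies in an $\ell_1$ ball of radius $D$. We write the objective as $f=l+r$, with a loss $l$ and a known regulariser $r$. Each gradient of $l$ costs a pass over the data, so we ask how many gradients are needed.

Exponentiated gradient (**EG**) methods suit (1) because they measure smoothness in the $\ell_1$ norm. The corresponding constant is governed by the largest *diagonal entry* of the Gram matrix of the features. The Euclidean constant is governed by its largest *eigenvalue*, which can be $d$ times larger. Shao, Sivrikaya and Albayrak (2022) combine an exponentiated update with adaptivity and optimism. With exact gradients, they obtain an error of order $\ln d/T^2$ for composite objectives without knowing the smoothness constant. Over all $\ell_1$-smooth losses, the exponent $2$ cannot be improved (Guzmán & Nemirovski, 2015).

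This paper shows that the exponent $3$ is attainable for problems such as (1). We assume that
$$
l(x')-l(x)-\langle\nabla l(x),x'-x\rangle\le M\|A(x'-x)\|_2^{\kappa}
$$
for some $\kappa\in[1,2]$ and some matrix $A$ whose columns have Euclidean norm at most one. The algorithm knows none of $A$, $M$ and $\kappa$. The table lists the errors for $M=D=1$, up to absolute constants.

| Loss | **EG**, accelerated if smooth | New upper bound | New lower bound |
|---|---|---|---|
| $\kappa=1$ | $\sqrt{\ln d/T}$ | $\ln d\,\sqrt{\ln T}/T$ | $\ln d/T$ |
| $\kappa=2$ | $\ln d/T^2$ | $\ln^2 d\,\ln T/T^3$ | $\ln^2 d/T^3$ |
| quadratic | $\ln d/T^2$ | $\ln^2 d/T^3$ | $\ln^2 d/T^3$ |

The lower bounds concern deterministic algorithms. They require $\ln d\le T\le d^{1/4}$, and the first one also requires $T\ge\ln^2 d$. We count oracle calls only, and our constants are large.

The rate $\tilde{\mathcal O}(T^{-3})$ was recently obtained for the known design $A=I$, by following a centre of the localisation set that moves little in the Euclidean norm (Loginov et al., 2026). Our difficulty is that the centre must move little in a norm that the algorithm never sees. We use two ideas. First, the centre is the mean of an exponentiated update under Gaussian noise. A second-order correction allows the covariance of the noise to grow during the run without increasing the potential. Second, the covariance is learnt from gradient differences by full-matrix **AdaGrad**, with coordinates reweighted as in **EG**.

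Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 contains the algorithms and the lower bounds. Section 5 treats quadratic losses, applications and a sampled implementation. Section 6 concludes. The remaining proofs are in the appendices.

## 2 Related Work

**EG** (Kivinen & Warmuth, 1997) and accelerated entropic methods (Nesterov, 2005) depend logarithmically on the dimension. **AdaGrad** (Duchi, Hazan & Singer, 2011) learns a geometry from the observed gradients. The algorithms of Shao et al. (2022), which are our starting point, bring adaptivity, optimism and composite objectives into the entropic setting. The guarantees of these methods for smooth losses have exponent at most $2$.

Faster rates over the $\ell_1$ ball are known when regularity is measured in a *known* norm, such as the Euclidean one. With $L$ the Euclidean smoothness constant, Ouyang (2026) proves $\mathcal O(LD^2/T^3)$ for quadratics by learning the Hessian with rank-one updates. Loginov et al. (2026) prove $\mathcal O(LD^2\ln d\,\ln T/T^3)$ for general smooth losses. Bullins, Guzmán, Martínez-Rubio and Molina (2026) prove $\tilde{\mathcal O}(1/T)$ for Euclidean-Lipschitz losses. In our class $L$ can be of order $dM$, in which case these results do not improve on **EG** for $T\le d$.

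For bilinear $\ell_2$-$\ell_1$ games, Karmarkar, O'Carroll and Sidford (2026) need $\tilde{\mathcal O}(\epsilon^{-2/3})$ matrix-vector products. This corresponds to $\tilde{\mathcal O}(T^{-3})$ for least squares with zero residual. Their method multiplies by the matrix and its transpose directly, which a gradient oracle for a general loss does not allow.

Several of our ingredients are borrowed. The level scheme with accepted and rejected steps follows Lan (2015) and Loginov et al. (2026). Bounding the movement of a centre by integration by parts comes from the analysis of the Steiner point (Bubeck, Klartag, Lee, Li & Sellke, 2020). Second-order corrections of **EG** appear in Steinhardt and Liang (2014). Our covariance update solves an average-case form of the online matrix factorisation problem of Nikolov, Tang and Ullman (2026). The lower bounds feed a new resisting oracle into the classical hard functions (Nemirovski & Yudin, 1983; Nesterov, 2004).

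## 3 Preliminary

Let $\mathbb X$ be $\mathbb R^d$ or $\mathbb R^{m,n}$. For matrices, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the nuclear, Frobenius and spectral norms. We write $v_{1:t}=\sum_{s=1}^t v_s$.

The set $\mathcal K\subseteq\{x\in\mathbb X:\|x\|_1\le D\}$ is non-empty, compact and convex, and $r:\mathcal K\to\mathbb R$ is closed and convex. The algorithm knows $\mathcal K$, $D$ and $r$. The loss $l:\mathbb X\to\mathbb R$ is convex. An oracle call at $x$ returns $l(x)$ and a subgradient $\nabla l(x)$. Put
$$
\mathcal B_l(u,x)=l(u)-l(x)-\langle\nabla l(x),u-x\rangle,\qquad \ell_x(u)=f(u)-\mathcal B_l(u,x).
$$
The function $\ell_x$ is a convex minorant of $f$, and it is known after a call at $x$.

**Definition 1.** A finite family $a_i\in\mathbb R^d$ is *normalised* if $\sum_i a_{i,j}^2\le1$ for every $j$. A finite family $a_i\in\mathbb R^{m,n}$ is *normalised* if $\sum_i a_ia_i^\top\preceq I$ and $\sum_i a_i^\top a_i\preceq I$. For $M>0$ and $\kappa\in[1,2]$, the loss is *$(M,\kappa)$-regular* if some normalised family satisfies
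$$
\mathcal B_l(x+h,x)\le M|h|_A^\kappa,\qquad\text{where } |h|_A^2=\sum_i\langle a_i,h\rangle^2,
$$
for all $x,h\in\mathbb X$ and all subgradients.

A convex quadratic on $\mathbb R^d$ that is $L$-smooth in $\|\cdot\|_1$ has a Hessian with diagonal at most $L$. Factorising the Hessian shows that it is $(L/2,2)$-regular.

**Lifting.** For vectors, let $N=2d$, let $\mathbb A$ be the diagonal $N\times N$ matrices, and put $\iota(a)=\operatorname{diag}(a,-a)$. For matrices, let $N=m+n$, let $\mathbb A$ be the symmetric $N\times N$ matrices, and put $\iota(a)=\begin{bmatrix}0&a\\a^\top&0\end{bmatrix}$. Define
$$
\Delta=\{x\in\mathbb A:x\succeq0,\ \operatorname{tr}x=1\}.
$$
Since $\lambda_{\max}(\iota(a))=\|a\|_\infty$, the map $D\iota^*$ sends $\Delta$ onto the ball of radius $D$. We pull $l$, $r$ and $\mathcal K$ back along this map, which replaces $a_i$ by $\iota(a_i)$ and $M$ by $MD^\kappa$. In the algorithms and their analysis we therefore assume
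$$
\mathcal K\subseteq\Delta,\qquad a_i\in\mathbb A,\qquad \sum_i a_i^2\preceq I .
$$

**Covariances.** Write $b\otimes b$ for the operator $h\mapsto\langle b,h\rangle b$ on $\mathbb A$, and $\mathrm{Id}$ for the identity operator. For $\Sigma=\sum_i b_i\otimes b_i$, define
$$
V(\Sigma)=\sum_i b_i^2=\mathbb E[Z^2],\qquad Z\sim\mathcal N(0,\Sigma).
$$
The map $V$ is linear and order preserving, and $V(\mathrm{Id})\preceq NI$. The unknown operator $H=\sum_i a_i\otimes a_i$ satisfies $V(H)\preceq I$. For a unit vector $e$ we have $\sum_i(e^\top b_ie)^2\le e^\top V(\Sigma)e$. Decomposing $h\in\mathbb A$ into eigenprojections then gives
$$
\langle h,\Sigma h\rangle\le\|V(\Sigma)\|_\infty\|h\|_1^2. \tag{2}
$$

**Entropy.** Let $\psi(x)=\operatorname{tr}(x\ln x)+\ln N$, which takes values in $[0,\ln N]$ on $\Delta$. Let $\mathrm{KL}(u\|x)=\operatorname{tr}u(\ln u-\ln x)$. For a non-empty compact convex $P\subseteq\Delta$, define
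$$
F_P(\theta)=\max_{x\in P}\ \langle\theta,x\rangle-\psi(x).
$$
The unique maximiser $x_P(\theta)=\nabla F_P(\theta)$ is the exponentiated update projected onto $P$. Its optimality condition reads
$$
\langle\theta,u\rangle-\psi(u)\le F_P(\theta)-\mathrm{KL}(u\|x_P(\theta))\qquad\text{for all }u\in P. \tag{3}
$$

We use four standard facts. The first two are the identity $F_\Delta(\theta)=\ln(\operatorname{tr}e^\theta/N)$ and the Golden–Thompson inequality $\operatorname{tr}e^{B+C}\le\operatorname{tr}(e^Be^C)$. The others are
$$
\|\sqrt u-\sqrt x\|_2^2\le\mathrm{KL}(u\|x)\qquad\text{for }u,x\in\Delta \tag{4}
$$
(see Carlen & Lieb, 2014), and the following consequence of Lieb's concavity theorem (Tropp, 2012):
$$
\mathbb E\operatorname{tr}e^{B+Z}\le\operatorname{tr}e^{B+V(\Sigma)/2}\qquad\text{for }B\in\mathbb A,\ Z\sim\mathcal N(0,\Sigma). \tag{5}
$$

Finally, with $e=\sqrt x-\sqrt u$ we have $x-u=e\sqrt u+\sqrt u\,e+e^2$. Hence every $y\in\mathbb A$ satisfies
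$$
|\langle y,x-u\rangle|\le2\|e\|_2\|y\sqrt u\|_2+\|y\|_\infty\|e\|_2^2 . \tag{6}
$$

## 4 Algorithms and Analysis

For a set $P$ and a covariance $\Sigma$, let $Z\sim\mathcal N(0,\Sigma)$ and define the *potential* and the *centre*
$$
\Phi(P,\Sigma)=\mathbb E\,F_P(Z-V(\Sigma)),\qquad c(P,\Sigma)=\mathbb E\,x_P(Z-V(\Sigma))\in P .
$$
The potential satisfies
$$
-\ln N-\|V(\Sigma)\|_\infty\le\Phi(P,\Sigma)\le0. \tag{7}
$$
The lower bound follows by inserting a fixed point of $P$ into the maximum. The upper bound follows from $F_P\le F_\Delta$, Jensen's inequality and (5).

The next lemma shows that the potential decreases both when $P$ shrinks and when $\Sigma$ grows. The decrease pays for the movement of the centre in every direction covered by the *new* covariance.

**Lemma 1.** *Let $P'\subseteq P\subseteq\Delta$ be non-empty, compact and convex. Let $0\prec\Sigma\preceq\Sigma'$ with $V(\Sigma'-\Sigma)\preceq I$. Then $\delta=\Phi(P,\Sigma)-\Phi(P',\Sigma')$ is non-negative. For all $y\in\mathbb A$ and $k\ge2$,*
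$$
|\langle y,c(P,\Sigma)-c(P',\Sigma)\rangle|\le\sqrt{\langle y,\Sigma'^{-1}y\rangle}\,\Big((2\sqrt{\ln k}+3)\,\delta+\frac2k\sqrt{\|V(\Sigma)\|_\infty}\Big).
$$

### 4.1 Algorithms for Vectors

If $H$ were known, we could use it as the covariance. Instead, we only observe directions $y_t$ with $y_t\otimes y_t\preceq H$. Adding up the operators $y_t\otimes y_t$ could make $V(\Sigma)$ grow linearly, so a more economical update is needed.

For positive definite $W\in\mathbb A$, let $\hat W$ be the operator $h\mapsto(Wh+hW)/2$. It is positive definite and increasing in $W$, and $\operatorname{Tr}(\hat W\Sigma)=\langle W,V(\Sigma)\rangle$. For an operator $S\succ0$, define
$$
J(W,S)=\min_{B\succ0}\ \langle W,V(B)\rangle+\operatorname{Tr}(SB^{-1}). \tag{8}
$$
The minimiser is the geometric mean of $\hat W^{-1}$ and $S$,
$$
G(W,S)=\hat W^{-1/2}\big(\hat W^{1/2}S\hat W^{1/2}\big)^{1/2}\hat W^{-1/2}.
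$$
The geometric mean is monotone in both arguments (Bhatia, 2007, Chapter 4). Thus $G$ increases with $S$ and decreases with $W$. For $W=I$ it is the **AdaGrad** matrix $S^{1/2}$.

> **Algorithm 1. Covariance update with horizon $k$**
>
> Set $W_0=I/N$, $S_0=\mathrm{Id}/N^3$ and $\Sigma_0=\beta\,\mathrm{Id}/N$. On receiving $y_t$:
> 1. $S_t\gets S_{t-1}+\frac1k\,y_t\otimes y_t$.
> 2. Choose $\tilde W_t\in\arg\max_{W\succeq W_{t-1}}J(W,S_t)-\operatorname{tr}W$.
> 3. $\Sigma_t\gets\Sigma_{t-1}+\beta\big(G(\tilde W_t,S_t)-G(\tilde W_t,S_{t-1})\big)$ and $v_t\gets V(\Sigma_t-\Sigma_{t-1})$.
> 4. $W_t\gets\tilde W_t+Q_t$.

For vectors we take
$$
\beta=1,\qquad Q_t=\tilde W_tv_t, \tag{9}
$$
so that step 4 is a multiplicative update. The maximum in step 2 exists because $J(W,S_t)=\mathcal O(\sqrt{\operatorname{tr}W})$.

**Lemma 2.** *Let $y_t\otimes y_t\preceq H$ for $t=1,\dots,k$, where $V(H)\preceq I$. Run Algorithm 1 with (9) in the diagonal case, or with (10) below in the symmetric case. Then $\Sigma_{t-1}\preceq\Sigma_t$ and $v_t\preceq I$ for all $t$, and*
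$$
\|V(\Sigma_k)\|_\infty\le12\ln N,\qquad\sum_{t=1}^k\langle y_t,\Sigma_t^{-1}y_t\rangle\le\frac{33k}\beta .
$$

Algorithm 2 tests a level $\lambda$, starting from a point $z\in\mathcal K$ with $f(z)=\lambda+2\epsilon$. Each iteration either decreases the objective or exposes a direction in which the centre has moved too far.

> **Algorithm 2. $\operatorname{test}(z,\lambda,\epsilon,k)$**
>
> Set $P=\mathcal K$, $\tau=2/k$ and $\gamma=\frac{1400\ln N}{k}\sqrt{\frac{\ln k}\beta}$. Start Algorithm 1 afresh, and let $\Sigma$ denote its current covariance.
>
> While $f(z)>\lambda+\epsilon$:
> 1. Set $x=c(P,\Sigma)$ and call the oracle at $q=(1-\tau)z+\tau x$.
> 2. Set $P'=\{u\in P:\ell_q(u)\le\lambda\}$. If $P'$ is empty, return "$\min f>\lambda$".
> 3. Set $x'=c(P',\Sigma)$ and call the oracle at $q'=(1-\tau)z+\tau x'$.
> 4. Set $g=\nabla l(q')-\nabla l(q)$ and $b=\langle g,q'-q\rangle$.
> 5. If $b\le\epsilon/k$, *accept*: $z\gets q'$. Otherwise *reject*: pass $y=\tau\gamma g/b$ to Algorithm 1.
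> 6. Set $P\gets P'$. After the $k$-th rejection, return "fail".
>
> Return $z$.

**Lemma 3.** *For $k\ge2$, Algorithm 2 makes at most $4k$ calls, and the answer "$\min f>\lambda$" is always correct. If the lifted loss is $(M,\kappa)$-regular and $\epsilon\ge Mk(4\gamma/k)^\kappa$, the algorithm does not fail.*

Failure is observable, so doubling $k$ removes the need to know $M$ and $\kappa$.

> **Algorithm 3. Level search**
>
> Call the oracle at some $x_0\in\mathcal K$ and at $z\in\arg\min_{\mathcal K}\ell_{x_0}$. Set $\underline f=\ell_{x_0}(z)$.
>
> While $f(z)>\underline f$:
> 1. Set $\epsilon=(f(z)-\underline f)/4$ and $\lambda=\underline f+2\epsilon$.
> 2. Run $\operatorname{test}(z,\lambda,\epsilon,k)$ for $k=2,4,8,\dots$ until it does not fail.
> 3. If it returns a point, replace $z$ by that point. Otherwise set $\underline f\gets\lambda$.

**Theorem 1.** *Let $\mathcal K\subseteq\mathbb R^d$ lie in the $\ell_1$ ball of radius $D$, and let $l$ be $(M,\kappa)$-regular. Algorithm 3 with (9) queries only points of $\mathcal K$. For every $T\ge2$, the point $z$ it holds after $T$ calls satisfies*
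$$
f(z)-\min_{\mathcal K}f\le C\,\frac{MD^\kappa\big(\ln(2d)\sqrt{\ln T}\big)^\kappa}{T^{2\kappa-1}},
$$
*where $C$ is an absolute constant.*

### 4.2 Spectral Algorithms

Only the weight update needs to change for matrices. Algorithm 1 requires increasing weights, but the matrix exponential is not operator monotone. We therefore dominate the exponential weights by an increasing sequence, using the dyadic decomposition from the Rademacher–Menshov theorem.

Let $L=\lfloor\log_2k\rfloor+2$ and $U_t=\exp(v_{1:t}/2)/\sqrt N$. Let $t^-$ be $t$ with its lowest non-zero binary digit set to zero. We take
$$
\beta=L^{-2},\qquad Q_t=\tfrac1L(U_t-U_{t^-})^2. \tag{10}
$$

**Theorem 2.** *Let $\mathcal K\subseteq\mathbb R^{m,n}$ lie in the nuclear ball of radius $D$, and let $l$ be $(M,\kappa)$-regular. For every $T\ge2$, Algorithm 3 with (10) guarantees after $T$ calls*
$$
f(z)-\min_{\mathcal K}f\le C\,\frac{MD^\kappa\big(\ln(m+n)\ln^{3/2}T\big)^\kappa}{T^{2\kappa-1}},
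$$
*where $C$ is an absolute constant.*

For matrices, Definition 1 asks for more than smoothness in the nuclear norm, even for quadratics. Some extra condition is unavoidable. For $m=1$ the nuclear ball is a Euclidean ball, where $T^{-2}$ is optimal for smooth quadratics in high dimension. In that case Theorem 2 gives $\tilde{\mathcal O}(D^2\operatorname{tr}(B)/T^3)$ for every convex loss with $\nabla^2l\preceq B$, without knowledge of $B$.

### 4.3 Lower Bounds

**Theorem 3.** *Let $\mathcal K$ be the $\ell_1$ ball of radius $D$ in $\mathbb R^d$, let $r=0$, and let $\max\{3,\ln d\}\le T\le d^{1/4}$. Consider a deterministic algorithm that makes $T$ calls anywhere in $\mathbb R^d$ and may know $M$ and $\kappa$. The following hold with an absolute constant $c>0$.*

1. *Its error is at least $cMD^2\ln^2d/T^3$ on some $(M,2)$-regular quadratic.*
2. *If also $T\ge\ln^2d$, then for each $\kappa\in[1,2]$ its error is at least $cMD^\kappa(\ln d)^\kappa/T^{2\kappa-1}$ on some $(M,\kappa)$-regular loss.*

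In these ranges, Theorem 1 is optimal among deterministic algorithms up to the factor $(\ln T)^{\kappa/2}$. Applying the hard losses to the diagonal of a matrix gives the same lower bounds for the nuclear ball, with $d=\min\{m,n\}$.

For $\kappa=2$, randomisation cannot improve the exponent. Loginov et al. (2026, Theorem 1) prove the randomised lower bound $\Omega(MD^2/T^3)$ for $A=I$ and $d\ge32T+1$.

## 5 Derived Algorithms

### 5.1 Quadratic Losses

For a quadratic loss, observed curvature can be subtracted from the Hessian, as in Ouyang (2026). The noise is then unnecessary, and only the second-order correction remains. Let $R_1$ be the unknown Hessian of the lifted loss.

> **Algorithm 4. $\operatorname{test}(z,\lambda,\epsilon,k)$ for quadratic losses**
>
> Call the oracle at $x_0=z$. Set $m_1=\ell_{x_0}$ and $\mu=\epsilon k^3/(200\ln^2N)$.
>
> For $t=1,\dots,2k+2$:
> 1. Set $P_t=\{u\in\mathcal K:m_t(u)\le\lambda\}$. If $P_t$ is empty, return "$\min f>\lambda$".
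> 2. Call the oracle at $x_t=x_{P_t}\big(-\frac1\mu\sum_{s<t}y_s^2\big)$.
> 3. Set $\rho_t=\langle x_t-x_0,R_t(x_t-x_0)\rangle^{1/2}$ and $y_t=R_t(x_t-x_0)/\rho_t$, with $y_t=0$ if $\rho_t=0$.
> 4. Set $R_{t+1}=R_t-y_t\otimes y_t$ and $m_{t+1}=m_t+\frac12\langle y_t,\cdot-x_0\rangle^2$.
>
> Minimise the final model over the convex hull of the queried points. Return the minimiser if its value is at most $\lambda+\epsilon$, and "fail" otherwise.

Step 3 needs no access to the Hessian, since $R_1(x_t-x_0)=\nabla l(x_t)-\nabla l(x_0)$. Each query point is the solution of one explicit convex programme.

**Theorem 4.** *Let $l$ be an $(M,2)$-regular quadratic on $\mathbb R^d$ or $\mathbb R^{m,n}$, and let $N=2d$ or $N=m+n$, respectively. For every $T\ge2$, Algorithm 3 with the test of Algorithm 4 guarantees after $T$ calls*
$$
f(z)-\min_{\mathcal K}f\le C\,\frac{MD^2\ln^2N}{T^3},
$$
*where $C$ is an absolute constant.*

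Theorems 3 and 4 together determine the deterministic minimax error for $\ell_1$-smooth convex quadratics on the $\ell_1$ ball. It is $\Theta(MD^2\ln^2d/T^3)$ whenever $\max\{3,\ln d\}\le T\le d^{1/4}$.

### 5.2 Elastic Net and Nuclear Regularisation

Consider (1) with $\frac1s\sum_i\xi_{i,j}^2\le1$ for all $j$, and suppose that $\mathcal B_{\phi_i}(u',u)\le M|u'-u|^\kappa$ for all $i$. By Jensen's inequality, $l$ is $(M,\kappa)$-regular with $a_i=\xi_i/\sqrt s$. Whatever the correlations between the features, the following numbers of oracle calls suffice for a small error $\epsilon$:

- $\mathcal O\big((D^2\ln^2(2d)/\epsilon)^{1/3}\big)$ for the squared loss;
- $\tilde{\mathcal O}\big((D^2/\epsilon)^{1/3}\big)$ for the logistic loss;
- $\tilde{\mathcal O}(D/\epsilon)$ for the hinge and absolute losses.

Box constraints can be included in $\mathcal K$. For an unconstrained problem with $l\ge0$ and $\lambda_1>0$, all minimisers lie in the ball of radius $l(0)/\lambda_1$. Up to logarithmic factors, the same bounds hold for nuclear and Frobenius regularisation with matrix features satisfying $\|\xi_i\|_\infty\le1$.

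### 5.3 Sampling the Centre

The expectation defining the centre can be replaced by an average of entropic projections. The number of samples does not depend on the dimension.

**Corollary 1.** *In Algorithm 2, replace each centre by the mean of $s$ fresh independent samples of $x_P(Z-V(\Sigma))$. The first two claims of Lemma 3 still hold surely, and the last holds with probability at least $1-k^3/s$.*

## 6 Conclusion

We have shown that the accelerated rate in the $\ell_1$ geometry can be improved by a factor of nearly $T$ when one unknown normalised design dominates the curvature of the loss. The algorithm handles composite objectives and needs no smoothness parameters. For quadratic losses in high dimension, our bound is optimal among deterministic algorithms up to a constant. We leave open whether the factor $\ln T$ is needed for general regular losses, whether randomisation saves a factor $\ln d$, and how much of the improvement survives noisy gradients.

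## Appendix A Missing Proofs of Sections 4.1 and 4.2

### A.1 Proof of Lemma 1

Put $\Gamma=\Sigma'-\Sigma$, $v=V(\Gamma)$ and $\theta=Z-V(\Sigma)$ with $Z\sim\mathcal N(0,\Sigma)$. Let $x=x_P(\theta)$, $x'=x_{P'}(\theta)$ and $E=F_P(\theta)-F_{P'}(\theta)$. By (3) and (4),
$$
E\ge\|\sqrt x-\sqrt{x'}\|_2^2. \tag{11}
$$
We split $\delta=\delta_1+\delta_2$, where $\delta_1=\mathbb E[E]\ge0$ and $\delta_2=\Phi(P',\Sigma)-\Phi(P',\Sigma')$.

*Growth of the covariance.* Let $\xi\sim\mathcal N(0,\Gamma)$ be independent of $Z$. Inequality (3) and the formula for $F_\Delta$ give
$$
F_{P'}(\theta+\xi-v)-F_{P'}(\theta)\le\max_{u\in\Delta}\ \langle\xi-v,u\rangle-\mathrm{KL}(u\|x')=\ln\operatorname{tr}e^{\ln x'+\xi-v}.
$$
By Jensen's inequality, (5) and the Golden–Thompson inequality, the expectation over $\xi$ is at most
$$
\ln\langle x',e^{-v/2}\rangle\le-\tfrac13\langle x',v\rangle .
$$
Here we used $e^{-s/2}\le1-s/3$ on $[0,1]$. If $x'$ is singular, replace it by $x'+\eta I$ in the relative entropy. This can only decrease the relative entropy, and we then let $\eta\to0$. We conclude that
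$$
\delta_2\ge\tfrac13\mathbb E\langle x',v\rangle\ge0. \tag{12}
$$

Now let $u=\Sigma'^{-1}y$ and $\rho^2=\langle y,u\rangle=\langle u,\Sigma u\rangle+\langle u,\Gamma u\rangle$. We treat the two parts of $y=\Sigma u+\Gamma u$ separately.

*The part $\Sigma u$.* As a function of $Z$, $E$ is continuously differentiable with bounded gradient $x-x'$. Gaussian integration by parts gives
$$
\mathbb E\langle\Sigma u,x-x'\rangle=\mathbb E[\langle u,Z\rangle E].
$$
The Gaussian Poincaré inequality and (2) give $\operatorname{Var}E\le4\|V(\Sigma)\|_\infty$.

The variable $\langle u,Z\rangle$ is Gaussian with variance at most $\rho^2$. A standard Gaussian $\zeta$ satisfies $\mathbb E(|\zeta|-R)_+^2\le e^{-R^2/2}$ for $R\ge0$. Take $R=2\sqrt{\ln k}$, and use $E\ge0$ together with the Cauchy–Schwarz inequality. This yields
$$
|\mathbb E\langle\Sigma u,x-x'\rangle|\le\rho\Big(2\sqrt{\ln k}\,\delta_1+\frac{\delta_1+2\sqrt{\|V(\Sigma)\|_\infty}}k\Big). \tag{13}
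$$

*The part $\Gamma u$.* By the Cauchy–Schwarz inequality, $\Gamma u\otimes\Gamma u\preceq\rho^2\Gamma$. Applying $V$ gives $(\Gamma u)^2\preceq\rho^2v\preceq\rho^2I$. From (6) and (11),
$$
|\langle\Gamma u,x-x'\rangle|\le\rho\big(2\sqrt{E\langle x',v\rangle}+E\big)\le\rho\big(2E+\langle x',v\rangle\big).
$$
By (12), the expectation is at most $\rho(2\delta_1+3\delta_2)$. Adding (13) proves the lemma. ∎

### A.2 Proof of Lemma 2

*Properties of $J$.* By (8), $J$ increases in both arguments. The two terms of (8) are equal at the minimiser, so $J=2\langle W,V(G)\rangle$. The envelope theorem gives $\nabla_WJ=V(G)$.

The operator $B=H+\mathrm{Id}/N$ satisfies $V(B)\preceq2I$, $\langle y_t,B^{-1}y_t\rangle\le1$ and $\operatorname{Tr}(S_0B^{-1})\le1$. Inserting $B/\sqrt{\operatorname{tr}W}$ into (8) gives
$$
J(W,S_k)\le4\sqrt{\operatorname{tr}W}. \tag{14}
$$

*The increments.* Monotonicity of $G$ in $S$ gives $\Sigma_t\succeq\Sigma_{t-1}$. In step 2, every positive semidefinite direction is feasible at $\tilde W_t$. Optimality therefore implies $V(G(\tilde W_t,S_t))\preceq I$, and hence $v_t\preceq I$.

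Put $\tilde W_0=W_0$, so that $\Sigma_0=\beta G(\tilde W_0,S_0)$. The weights increase and $G$ decreases in $W$. Induction on $t$ therefore gives
$$
\Sigma_t\succeq\beta G(\tilde W_t,S_t). \tag{15}
$$

Let $J_t=J(W_t,S_t)$ and
$$
e_t=J(\tilde W_t,S_t)-J(\tilde W_t,S_{t-1})=\frac2\beta\langle\tilde W_t,v_t\rangle .
$$
Monotonicity of $J$ gives $e_t\le J_t-J_{t-1}$, so $e_{1:k}\le J_k$. Comparing $\tilde W_t$ with $W_{t-1}$ in step 2 gives
$$
\operatorname{tr}(\tilde W_t-W_{t-1})\le J(\tilde W_t,S_t)-J(W_{t-1},S_t)\le J_t-J_{t-1}. \tag{16}
$$
Insert $G(\tilde W_t,S_t)$ into the definition of $J(\tilde W_t,S_{t-1})$. Together with (15), this gives
$$
e_t\ge\frac1k\langle y_t,G(\tilde W_t,S_t)^{-1}y_t\rangle\ge\frac\beta k\langle y_t,\Sigma_t^{-1}y_t\rangle. \tag{17}
$$

*The weight updates.* We claim that $\operatorname{tr}Q_{1:k}\le e_{1:k}$. Under (9) this holds because $\operatorname{tr}Q_t=e_t/2$.

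Under (10), $U_t$ is the sum of $U_0$ and at most $L-1$ increments $U_s-U_{s^-}$ with $s\le t$. Since $(\sum_{i=1}^LB_i)^2\preceq L\sum_iB_i^2$ and $U_0^2=W_0$, we have $U_t^2\preceq L^2W_t$. The Golden–Thompson inequality and $e^{v_t}\preceq I+2v_t$ now give
$$
0\le\operatorname{tr}U_t^2-\operatorname{tr}U_{t-1}^2\le2\langle U_{t-1}^2,v_t\rangle\le e_t. \tag{18}
$$
For $s\le t$, the Golden–Thompson inequality also gives $\operatorname{tr}(U_sU_t)\ge\frac1N\operatorname{tr}e^{(v_{1:s}+v_{1:t})/2}\ge\operatorname{tr}U_s^2$. Hence
$$
\|U_t-U_s\|_2^2\le\operatorname{tr}U_t^2-\operatorname{tr}U_s^2 .
$$
The intervals $(t^-,t]$ have fewer than $L$ different lengths, and those of equal length are disjoint. Thus $\operatorname{tr}Q_{1:k}\le\operatorname{tr}U_k^2-1\le e_{1:k}$, as claimed.

*Conclusion.* The claim, (16) and (14) give
$$
\operatorname{tr}W_k\le1+2J_k\le1+8\sqrt{\operatorname{tr}W_k}.
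$$
Therefore $\operatorname{tr}W_k\le66$ and $e_{1:k}\le J_k\le33$. Summing (17) proves the second bound of the lemma.

Under (9), the inequality $1+s\ge2^s$ on $[0,1]$ gives $W_k\succeq2^{v_{1:k}}/N$, so $\|v_{1:k}\|_\infty\le\log_2(66N)$. Under (10), (18) gives $\operatorname{tr}U_k^2\le34$, so $\|v_{1:k}\|_\infty\le\ln(34N)$. Since $V(\Sigma_0)\preceq I$ and $N\ge2$, in both cases
$$
\|V(\Sigma_k)\|_\infty\le1+\log_2(66N)\le12\ln N. \qquad∎
$$

### A.3 Proof of Lemma 3

Since $\ell_q\le f$, no point with $f\le\lambda$ is ever removed from $P$. The answer "$\min f>\lambda$" is therefore correct. In every iteration, $b=\mathcal B_l(q',q)+\mathcal B_l(q,q')\ge\mathcal B_l(q',q)$.

*Accepted steps.* We have $x'\in P'$ and $f(z)>\lambda+\epsilon$. Convexity of $\ell_q$ gives
$$
f(q')\le\ell_q(q')+b\le(1-\tau)f(z)+\tau\lambda+\frac\epsilon k\le f(z)-\frac\epsilon k. \tag{19}
$$
There are thus at most $k$ accepted steps. With at most $k$ rejected steps, the number of calls is at most $4k$.

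*Rejected steps.* By the definition of $y$,
$$
\langle y,x'-x\rangle=\gamma. \tag{20}
$$
For every $h\in\mathbb A$, convexity at $q$ and regularity at $q'$ give
$$
l(q)+\langle\nabla l(q),q'+h-q\rangle\le l(q'+h)\le l(q')+\langle\nabla l(q'),h\rangle+M|h|_A^\kappa .
$$
Applying this to $\pm h$ yields $|\langle g,h\rangle|\le b+M|h|_A^\kappa$.

The hypothesis on $\epsilon$ says that $M(2\tau\gamma)^\kappa\le\epsilon/k$, and $\epsilon/k<b$ in a rejected step. Hence $|h|_A\le2\tau\gamma$ implies $|\langle g,h\rangle|\le2b$, that is, $|\langle y,h\rangle|\le2\tau\gamma$. By homogeneity, $y\otimes y\preceq H$.

*No failure.* Suppose that $k$ rejections occur. Lemma 2 applies to them, so at least $k/2$ of them satisfy $\langle y_t,\Sigma_t^{-1}y_t\rangle\le66/\beta$. The potential never increases, and its total decrease is at most $13\ln N$ by (7). Summing Lemma 1 and (20) over these rejections gives
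$$
\frac{k\gamma}2\le\sqrt{\frac{66}\beta}\Big(13(2\sqrt{\ln k}+3)\ln N+2\sqrt{12\ln N}\Big)\le675\ln N\sqrt{\frac{\ln k}\beta}, \tag{21}
$$
where we used $k,N\ge2$. The left-hand side equals $700\ln N\sqrt{(\ln k)/\beta}$, which is a contradiction. ∎

### A.4 Proof of Theorems 1 and 2

**Proposition 1.** *Let the lifted loss be $(M,\kappa)$-regular, and let $\Lambda_k\ge1$ be non-decreasing in $k$. Suppose that a test gives only correct answers, makes between $1$ and $4k$ calls, and makes at least $k$ calls when it fails. Suppose also that it fails only if $\epsilon<M\Lambda_k^\kappa k^{1-2\kappa}$. Then the error of Algorithm 3 after $T\ge2$ calls is at most $4\cdot180^3\,M\Lambda_T^\kappa T^{1-2\kappa}$.*

*Proof.* The algorithm maintains $\underline f\le\min f$. Let $\epsilon_i$ be the value of $\epsilon$ in round $i$. By (2), the initial gap $\mathcal B_l(z,x_0)$ is at most $2^\kappa M$, so $\epsilon_1\le M$. Each round leaves a gap of at most $3\epsilon_i$, so $\epsilon_{i+1}\le\frac34\epsilon_i$.

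Consider the first $T$ calls, and put
$$
k_i=(M\Lambda_T^\kappa/\epsilon_i)^{1/(2\kappa-1)}\ge1 .
$$
A test that has failed in round $i$ has $k\le T$, and therefore $k<k_i$. Every horizon started in that round is thus at most $2k_i$, and the round makes at most $16k_i$ calls.

If the algorithm has stopped, $z$ is optimal. Otherwise let $j$ be the current round. Since $2\kappa-1\le3$,
$$
T\le2+16k_j\sum_{i\ge0}(3/4)^{i/3}\le180\,k_j .
$$
The error is at most $4\epsilon_j$, which gives the claim. ∎

By Lemma 3, Algorithm 2 satisfies the hypotheses with $\Lambda_k=5600\ln N\sqrt{(\ln k)/\beta}$. Undoing the lifting replaces $M$ by $MD^\kappa$. Choice (9) then gives Theorem 1, and choice (10) gives Theorem 2. ∎

## Appendix B Missing Proofs of Section 4.3

By scaling, we may take $M=D=1$ in Theorem 3. Put $k=T+1$ and $\gamma=\ln d/(8k)\le1/8$. Denote the queries by $x_1,\dots,x_T$ and the output by $x_k$.

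*The resisting oracle.* Let $\mathcal I_0=\{1,\dots,d\}$. After seeing $x_t$, consider the polytope of vectors $p\in[0,1]^d$ supported on $\mathcal I_{t-1}$ that satisfy
$$
\sum_jp_j=\gamma|\mathcal I_{t-1}|,\qquad\langle p,x_s\rangle=\gamma\langle\mathbf 1_{\mathcal I_{t-1}},x_s\rangle\quad\text{for all } s\le t .
$$
It contains $\gamma\mathbf 1_{\mathcal I_{t-1}}$, so it has a vertex $p_t$. At most $t+1$ coordinates of a vertex are fractional. The support of $p_t$ thus has at most $\gamma|\mathcal I_{t-1}|+t+1$ elements. Define
$$
y_t=\gamma\mathbf 1_{\mathcal I_{t-1}}-p_t,\qquad\mathcal I_t=\mathcal I_{t-1}\setminus\operatorname{supp}p_t .
$$
Since $d\ge T^4$ and $T\ge3$,
$$
|\mathcal I_k|\ge(1-\gamma)^kd-k(k+1)\ge d^{3/4}-k(k+1)>0 .
$$
Let $w\in\mathcal K$ be the basis vector of an index in $\mathcal I_k$. The construction has three properties:

- (a) $\langle y_t,x_s\rangle=0$ for $s\le t$.
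- (b) $\langle y_t,w\rangle=\gamma$ for all $t$.
- (c) For each $j$, the sequence $y_{1,j},\dots,y_{k,j}$ consists of a run of values $\gamma$, then at most one further value in $[\gamma-1,\gamma]$, and then zeros.

*Proof of part 1.* Let $y_0=0$ and $a_t=(y_t-y_{t-1})/\sqrt3$. This family is normalised by (c). Hence the quadratic
$$
l(x)=\frac13\Big((\langle y_1,x\rangle-\gamma)^2+\sum_{t=2}^k\langle y_t-y_{t-1},x\rangle^2\Big)
$$
is $(1,2)$-regular. By (a), its value and gradient at $x_t$ depend only on $y_1,\dots,y_t$. The oracle can therefore answer consistently with $l$ during the construction.

By (b), $l(w)=0$. At the output, $\langle y_k,x_k\rangle=0$, so the $k$ quantities being squared sum to $-\gamma$. The Cauchy–Schwarz inequality gives $l(x_k)\ge\gamma^2/(3k)$, which proves part 1.

*Proof of part 2.* Now $k\gamma^2\le1$, so (c) shows that the family $a_t=y_t/\sqrt2$ is normalised. Put $\sigma=\gamma/(6k)$ and $Yx=(\langle y_t,x\rangle)_{t\le k}$. Define
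$$
\phi(u)=\max_{t\le k}\big(-u_t-3\sigma(t-1)\big),\qquad\phi_\sigma(u)=\min_{u'}\ \phi(u')+\frac{\|u-u'\|_2^2}{2\sigma}.
$$
The function $\phi$ is convex and $1$-Lipschitz. Hence $\phi_\sigma$ is convex, $1$-Lipschitz and $(1/\sigma)$-smooth, and $\phi-\sigma/2\le\phi_\sigma\le\phi$. The minimising $u'$ lies within distance $\sigma$ of $u$. In particular,
$$
\mathcal B_{\phi_\sigma}(u+h,u)\le\min\Big\{2\|h\|_2,\frac{\|h\|_2^2}{2\sigma}\Big\}\le2\sigma^{1-\kappa}\|h\|_2^\kappa .
$$
It follows that $l(x)=\frac14\sigma^{\kappa-1}\phi_\sigma(Yx)$ is $(1,\kappa)$-regular.

By (a), within distance $3\sigma/2$ of $Yx_t$, no piece of $\phi$ with index above $t$ exceeds the $t$-th piece. The answer at $x_t$ thus depends only on $y_1,\dots,y_t$. Finally, $\phi_\sigma(Yx_k)\ge-3k\sigma=-\gamma/2$, while $\phi_\sigma(Yw)\le-\gamma$. The error is at least $\sigma^{\kappa-1}\gamma/8\ge\gamma^\kappa k^{1-\kappa}/48$. ∎

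## Appendix C Missing Proofs of Section 5

### C.1 Proof of Theorem 4

By the Cauchy–Schwarz inequality and induction, $R_t\succeq0$ and $R_t(x_s-x_0)=0$ for $s<t$. Moreover,
$$
f(u)=m_t(u)+\tfrac12\langle u-x_0,R_t(u-x_0)\rangle. \tag{22}
$$
Thus $m_t\le f$, with equality on $\operatorname{conv}\{x_0,\dots,x_{t-1}\}$, and all answers of Algorithm 4 are correct. The test makes at most $2k+3\le4k$ calls. We show that it does not fail if $\epsilon\ge400M\ln^2N/k^3$, that is, if $\mu\ge2M$. We may assume that all the sets $P_t$ are non-empty.

Put $\hat y_t=y_t/\sqrt\mu$. From $\sum_ty_t\otimes y_t\preceq R_1\preceq2MH$ we obtain $\sum_t\hat y_t^2\preceq I$. Define
$$
E_t=\min_{u\in P_t}\ \psi(u)+\sum_{s<t}\langle\hat y_s^2,u\rangle,\qquad h_t=\|\sqrt{x_{t+1}}-\sqrt{x_t}\|_2,\qquad w_t=\|\hat y_t\sqrt{x_{t+1}}\|_2 .
$$
Then $0\le E_t\le\ln N+1$. The sets $P_t$ are nested, so (3) and (4) give $E_{t+1}-E_t\ge h_t^2+w_t^2$.

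For $2\le t\le2k+1$, we have $\langle y_t,x_{t-1}-x_0\rangle=0$, and hence $\rho_t=\langle y_t,x_t-x_{t-1}\rangle$. Also $\|\hat y_t\sqrt{x_t}\|_2\le w_t+h_t$. Inequality (6) gives
$$
\frac{\rho_t}{\sqrt\mu}\le2h_{t-1}(w_t+h_t)+h_{t-1}^2\le3h_{t-1}^2+h_t^2+w_t^2 .
$$
The sum over these $2k$ indices is at most $4(\ln N+1)\le10\ln N$. At least $k$ of them therefore satisfy
$$
\rho_t^2\le\frac{100\mu\ln^2N}{k^2}=\frac{\epsilon k}2 .
$$

Start from $\bar z=x_0$ and visit these indices in increasing order. With $\tau=2/k$, identity (22) and the convexity of $m_t$ give
$$
f((1-\tau)\bar z+\tau x_t)\le(1-\tau)f(\bar z)+\tau\lambda+\frac{\tau^2\rho_t^2}2\le(1-\tau)f(\bar z)+\tau\lambda+\frac\epsilon k .
$$
As in (19), replacing $\bar z$ by this point lowers $f$ by at least $\epsilon/k$ as long as $f(\bar z)>\lambda+\epsilon$. The convex hull of the queries thus contains a point with $f\le\lambda+\epsilon$, and the test does not fail.

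Proposition 1 with $\kappa=2$ and $\Lambda_k=20\ln N$ completes the proof. ∎

### C.2 Proof of Corollary 1

A sample mean lies in the same convex set as the centre. The proof of Lemma 3 is therefore unchanged up to its last paragraph, with (20) now holding for the sample means.

By (2), every sample has $|\cdot|_A$-seminorm at most one. Given the past, the mean squared error of a sample mean in this seminorm is thus at most $1/s$. There are at most $4k$ sample means, and $\gamma\ge800/k$. By Markov's inequality and a union bound, all errors are at most $\gamma/60$, except with probability at most $4k\cdot3600/(s\gamma^2)\le k^3/s$.

On that event, $|\langle y,h\rangle|\le|h|_A$ shows that the exact centres satisfy $\langle y,x'-x\rangle\ge\frac{29}{30}\gamma$ in every rejected step. Since $\frac{29}{30}\cdot700>675$, the contradiction in (21) remains. ∎

## References

Bhatia, R. (2007). *Positive definite matrices*. Princeton University Press.

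Bubeck, S., Klartag, B., Lee, Y. T., Li, Y., & Sellke, M. (2020). Chasing nested convex bodies nearly optimally. *Symposium on Discrete Algorithms*.

Bullins, B., Guzmán, C., Martínez-Rubio, D., & Molina, M. (2026). The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687.

Carlen, E. A., & Lieb, E. H. (2014). Remainder terms for some quantum entropy inequalities. *Journal of Mathematical Physics, 55*.

Duchi, J., Hazan, E., & Singer, Y. (2011). Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research, 12*.

Guzmán, C., & Nemirovski, A. (2015). On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity, 31*.

Karmarkar, I., O'Carroll, L., & Sidford, A. (2026). Solving matrix games with near-optimal matvec complexity. Preprint.

Kivinen, J., & Warmuth, M. K. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation, 132*.

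Lan, G. (2015). Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming, 149*.

Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O., & Dvinskikh, D. (2026). The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.

Nemirovski, A., & Yudin, D. (1983). *Problem complexity and method efficiency in optimization*. Wiley.

Nesterov, Y. (2004). *Introductory lectures on convex optimization*. Kluwer.

Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Mathematical Programming, 103*.

Nikolov, A., Tang, H., & Ullman, J. (2026). Online matrix factorization, online private query release, and online discrepancy minimization. Preprint.

Ouyang, Y. (2026). An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314.

Shao, W., Sivrikaya, F., & Albayrak, S. (2022). Optimistic optimisation of composite objective with exponentiated update. arXiv:2208.04065.

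Steinhardt, J., & Liang, P. (2014). Adaptivity and optimism: An improved exponentiated gradient algorithm. *International Conference on Machine Learning*.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics, 12*.
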